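# Deterministic Group Testing with Unreliable Elements in Few Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the search for at most $t$ defectives among $n$ items when up to $\tau$ other items, the pretenders, act as defective with probability $p$ in each test. The scheme must be deterministic and must work for every placement of the pretenders. Let $k=p\tau$, and assume $t,\tau\le n^{1-\beta}$ and $\tau^{\beta-1}\le p\le1-\beta$ for a fixed $\beta>0$. We show that the optimal number of tests is $\Theta(t\ln n+k\ln n/\ln\ln n)$ with two stages, and $\Theta(t\ln n+k\ln n/\ln(k\ln n)+k\ln\ln n)$ with three. If also $k\ge n^\beta$, we find the optimal order for every fixed number $r\ge3$ of stages. It equals that of randomized schemes with $r-1$ stages. Our schemes, which are not explicit, use the pretenders as their source of randomness.**

## I. Introduction

This paper asks how much random choice is worth in group testing with unreliable elements, and how far a few stages of testing can replace it.

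In classical group testing, a test on a set of items is positive exactly when the set contains a defective. For $2\le t\le\sqrt n$, a deterministic one-stage scheme that finds any $t$ defectives among $n$ items needs $\Omega(t^2\log n/\log t)$ tests [9]. Random choice reduces this to $O(t\log n)$ [5], and so does a second stage [8]. By counting, nothing further improves the order when $t\le n^{1-\Omega(1)}$.

Mazumdar and Mohajer [11] added to this problem a fixed, unknown set of $\tau$ *pretenders*. They gave the bound $O(\epsilon^{-1}(t+p\tau)\log n)$ for recovering a $1-\epsilon$ fraction of the defectives, and $O(t(t+p\tau)\log n)$ for recovering all of them. They gave no lower bound. Their arguments fix the pretenders and then draw the tests, so the pretenders' positions may not depend on the scheme.

For arbitrary positions, the best bound we know of comes from treating the pretenders as defectives. The method of [8], with repeated individual tests in the second stage, then uses $O((t+\tau)\log n)$ tests. We determine how far these bounds can be lowered with two or three stages and, when $p\tau$ is a power of $n$, with any fixed number of stages beyond the first.

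Several of our tools have precedents. The random sampling in Lemma 2 is that of [5], [11], and Lemma 3 is a standard list-recovery property (cf. [6]). Replacing coins by a fixed table goes back to Ahlswede [2] and Newman [12], and obtaining randomness from channel noise to Ahlswede and Dueck [3]. Iterated logarithms also govern the search for the most biased coin in few rounds [1]. Large gaps between deterministic and randomized schemes are known for finding some of the defectives without noise [4].

### A. Problem Statement

An *instance* is a pair of disjoint sets $T,S\subset[n]$ with $|T|\le t$ and $|S|\le\tau$. In each test, each member of $S$ is *active* with probability $p$, independently of everything else. A test $A\subset[n]$ is positive if it contains a member of $T$ or an active member of $S$.

A *deterministic $r$-stage scheme with $m$ tests* performs $r$ batches of tests. Each batch is a function of the earlier outcomes, and at most $m$ tests are used on any sequence of outcomes. The scheme then outputs a set, and errs if this set is not $T$. A *randomized* scheme is a distribution over deterministic ones. We consider two quantities.

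(i) $D_r$ is the least $m$ for which a deterministic $r$-stage scheme errs with probability at most $1/3$ on every instance.

(ii) $R_r$ is the same quantity for randomized schemes.

Throughout, $r$ and $\beta\in(0,1/2)$ are fixed, $n\to\infty$, and

$$1\le t,\tau\le n^{1-\beta},\qquad \tau^{\beta-1}\le p\le1-\beta.\tag{1}$$

Implied constants depend only on $\beta$ and $r$. Our notation is as follows.

| Symbol | Meaning |
|---|---|
| $k$ | $p\tau$; by (1), $k\ge\tau^\beta\ge1$ |
| $\lambda$ | $-\ln(1-p)$; by (1), $p\le\lambda\le p/\beta$ |
| $L$ | $\ln(k\ln n)$ |
| $\ln_j$ | the $j$-fold iterate of $x\mapsto\max\{1,\ln x\}$ |
| load of $V$ | $p\,\lvert S\cap V\rvert$ |
| survivor | an item that has been in no negative test |

Under (1), Theorems 1, 5 and 8 give

$$D_2=\Theta\Big(t\ln n+\frac{k\ln n}{\ln\ln n}\Big),\qquad D_3=\Theta\Big(t\ln n+\frac{k\ln n}{L}+k\ln\ln n\Big).\tag{2}$$

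If in addition $k\ge n^\beta$, they give

$$D_r=\Theta(t\ln n+k\ln_{r-1}n)=\Theta(R_{r-1})\qquad\text{for every fixed } r\ge3.\tag{3}$$

In that range, random choice is worth one stage. With fewer pretenders it can be worth more than any fixed number of stages. For $t=1$ and $k=\Theta(\ln n)$, we obtain $R_2=O(\ln n\,\ln\ln n)$, whereas $D_r=\Omega(\ln^2n/(\ln\ln n)^{r-2})$ for every fixed $r\ge3$.

All our schemes have error probability $o(1)$. The lower bounds use exactly $\tau$ pretenders. Their terms in $k$ need only one defective, so these terms also apply to the majority recovery problem of [11] with $\epsilon<1/2$.

**Remark 1** (Comparison with other noise models)**.** *In dilution models [7] the defectives themselves are unreliable, and in noisy multistage testing [13] every outcome passes through a fixed channel. Here the placement of the pretenders decides which outcomes are random. Our converses place them so that the early outcomes are nearly constant. Our schemes force the first stage to produce either a short list of candidates or a very unpredictable outcome.*

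## II. Achievability via the randomness of the pretenders

**Theorem 1.** *Assume (1). Then*

$$\begin{aligned}
D_2&=O\big(t\ln n+k\ln n/\ln\ln n\big),\\
D_r&=O\big(t\ln n+k\ln n/L+k\ln_{r-1}n\big)&&(r\ge3),\\
R_r&=O\big(t\ln n+k\ln_r n\big)&&(r\ge1).
\end{aligned}$$

*Each bound is attained with error probability $o(1)$, uniformly over instances.*

The proof uses three lemmas. The first describes one randomized stage.

**Lemma 2.** *Let $V\supset T$ be a known set of load at most $\kappa$. Perform $\lceil4(t+\kappa)x/\beta\rceil$ independent tests, each including every item of $V$ independently with probability $\xi=1/(2(t+\kappa))$. Then each item of $V\setminus T$ survives with probability at most $e^{-x}$.*

*Proof:* A given test includes the item as an inactive member with probability at least $\xi\beta$. Independently, with probability at least $1-\xi(t+\kappa)=1/2$, it includes no defective and no other active pretender. So each test eliminates the item with probability at least $\beta/(4(t+\kappa))$. ∎

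Put $w=\lceil2\ln n\rceil$.

**Lemma 3.** *For each integer $q\ge1$ there is a list of $qw$ tests, with each item in exactly $w$ of them, that has the following property. For every set $P$ of at most $qw/50$ tests, fewer than $2q$ items lie in at least $w/2$ tests of $P$.*

*Proof:* Form $w$ blocks of $q$ tests, and put each item in one uniformly random test of each block. Fix $P$. By the Chernoff bound, an item lies in at least $w/2$ tests of $P$ with probability at most $(e/25)^{w/2}\le e^{-w}$. Hence the property fails with probability at most
$$2^{qw}(ne^{-w})^{2q}\le(2/e)^{qw}<1.\qquad∎$$

For $1\le h\le L/2$, let $\mathcal A_h$ be such a list with $q=\lceil200(t+\lambda\tau/h)\rceil$. Its length is
$$m_1=qw=O\big((t+k/h)\ln n\big).$$

Given an instance, call a test of $\mathcal A_h$ *blocked* if it contains a defective or more than $h/\lambda$ pretenders, and *open* otherwise. Counting incidences gives

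$$\#\{\text{blocked tests}\}\le w(t+\lambda\tau/h)\le m_1/200.\tag{4}$$

For a fixed instance the outcomes are independent, and each open test is negative with probability at least $e^{-h}$.

**Lemma 4.** *Consider a randomized scheme with $r\ge2$ stages whose first stage is $\mathcal A_h$. It can be made deterministic, still with $r$ stages, by adding $O(m_1)$ tests and $o(1)$ to its maximum error probability.*

*Proof:* First add a shortcut. If the first stage leaves fewer than $2q$ survivors, test each of them alone $\lceil(2/\beta)\ln n\rceil$ times, and output those that are always positive. This takes $O(m_1)$ tests, uses no coins, and errs with probability at most $1/n$.

For a given instance, let $\pi_j$ be the probability that test $j$ is positive, and put $\sigma=\sum_{j\text{ open}}\pi_j$. We distinguish two kinds of instances.

- Suppose $\sigma\le m_1/200$. By (4) and Chebyshev's inequality, at most $m_1/50$ tests are positive, except with probability $O(1/m_1)$. In that event Lemma 3 shows that the shortcut is taken.

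- Suppose $\sigma>m_1/200$. We have $m_1\ge e^L/h\ge e^{2h}/h\ge e^{3h/2}$, so $e^{-h}m_1\ge m_1^{1/3}$. Every first-stage outcome $y$ therefore satisfies
$$\mathbb P[y]\le\prod_{j\text{ open}}\big(1-\pi_j(1-\pi_j)\big)\le\exp(-e^{-h}\sigma)\le\eta:=\exp(-m_1^{1/3}/200).$$

Now draw, independently for each $y\in\{0,1\}^{m_1}$, a value $\omega_y$ of the scheme's coins. The deterministic scheme continues with $\omega_y$ after seeing $y$. On instances of the first kind, its error probability is $o(1)$ for every table $(\omega_y)$.

On an instance of the second kind, its error probability is
$$\sum_y\mathbb P[y]\;\mathbb P[\text{error}\mid y,\omega_y].$$
As a function of the table, this is a sum of independent terms with ranges $[0,\mathbb P[y]]$, and $\sum_y\mathbb P[y]^2\le\eta$. Its mean exceeds the error probability of the original scheme by at most $1/n$. By Hoeffding's inequality [10], it exceeds its mean by more than $\eta^{1/3}$ with probability at most $\exp(-2\eta^{-1/3})$.

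There are at most $(n+1)^{t+\tau}$ instances. This number is at most $\exp(m_1^{O(1)})$, because $t,\ln n\le m_1$ and $\tau^\beta\le k\le m_1^2$. Since $m_1\to\infty$, the union bound shows that one table serves all instances. ∎

*Proof of Thm. 1:* We begin with $R_r$. In stage $s$, apply Lemma 2 to the current survivors with $x=2\ln_{r-s+1}n$. Take $\kappa=k$ for $s=1$, and $\kappa=k/\ln_{r-s+1}n$ for $s\ge2$.

Suppose the load bound holds before a stage $s<r$. Then the expected load after it is at most $k/(\ln_{r-s}n)^2$, so by Markov's inequality the next load bound holds with probability $1-o(1)$. The last stage has $x=2\ln n$, and leaves exactly $T$ with probability $1-o(1)$. The first stage uses $O((t+k)\ln_r n)$ tests, and each later one uses $O(t\ln n+k)$.

For $D_r$ with $r\ge3$, put $\mathcal A_{L/2}$ in front of this randomized scheme with $r-1$ stages, and apply Lemma 4.

For $D_2$, the first stage must also eliminate pretenders. Use $\mathcal A_h$ with $h=\frac12\ln\ln n$. By (4) and Lemma 3, all but at most $2q$ pretenders lie in at least $w/2$ open tests. Each of these survives with probability at most
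$$\exp(-e^{-h}w/2)\le\exp(-\sqrt{\ln n}).$$
With probability $1-o(1)$, the survivors therefore have load at most $2q+k/\ln n\le3q$. Finish with Lemma 2, taking $\kappa=3q$ and $x=2\ln n$. This two-stage scheme has $O(q\ln n)$ tests and error probability $o(1)$, and Lemma 4 makes it deterministic. ∎

## III. Converse via hiding from the first stage

**Theorem 5.** *Assume (1). Then*

$$\begin{aligned}
D_2&=\Omega\big(t\ln n+k\ln n/\ln\ln n\big),\\
D_r&=\Omega\big(t\ln n+k\ln_{r-1}\tau\big)&&(r\ge3),\\
R_r&=\Omega\big(t\ln n+k\ln_r\tau\big)&&(r\ge1).
\end{aligned}$$

We hide one defective in a set $U$ whose other members are pretenders, and compare this with the situation in which all of $U$ are pretenders. For a list of at most $m$ tests and an item $i\in U$, put

$$\phi(s)=-\ln(1-e^{-\lambda s}),\qquad b(i)=\sum_{A\ni i}\phi(|A\cap U|),\qquad \bar b=\frac1{|U|}\sum_{i\in U}b(i).$$

If all of $U$ are pretenders, then $e^{-b(i)}$ is the probability that every test containing $i$ has an active member of $U$. For $s\ge1$ we have

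$$s\,\phi(s)\le\frac{s}{e^{\lambda s}-1}\le\frac{e^{-\lambda s/2}}{\lambda},\tag{5}$$

and hence

$$\bar b\le\frac1{p|U|}\sum_{A:\,A\cap U\ne\emptyset}e^{-\lambda|A\cap U|/2}\le\frac m{p|U|}.\tag{6}$$

In the next two lemmas, $c_0=c_0(\beta)>0$ is a sufficiently small constant, $V\subset[n]$, and

$$k\ge8\ln\ln n,\qquad m\le\frac{c_0k\ln n}{\ln\ln n},\qquad |V|\ge n^{1-\beta/2}.\tag{7}$$

**Lemma 6.** *Assume (7), and fix at most $m$ tests. There is a set $W\subset V$ with $|W|\ge n^{1-2\beta/3}$ such that a uniformly random $U\subset W$, of any given size in $[\tau/2,\tau+1]$, satisfies $\mathbb E\,\bar b=o(1)$.*

*Proof:* Let $\rho=4\ln\ln n/k\le1/2$, and start with $W=V$. While some test has density $|A\cap W|/|W|$ strictly between $0$ and $\rho$, remove its items from $W$. Each test is removed at most once. At the end,
$$|W|\ge e^{-2\rho m}|V|\ge n^{-8c_0}|V|\ge n^{1-2\beta/3},$$
and every test that meets $W$ has density at least $\rho$.

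Exponential moments for sampling without replacement are at most those for sampling with replacement [10, Thm. 4]. Also $1-e^{-\lambda/2}\ge p/2$. So a test that meets $W$ satisfies
$$\mathbb E\,e^{-\lambda|A\cap U|/2}\le e^{-p\rho|U|/2}\le e^{-k\rho/4}=1/\ln n.$$
By (6), $\mathbb E\,\bar b\le2m/(k\ln n)=o(1)$. ∎

The next lemma allows an extra set $S_0$ of pretenders, which will be needed in Section IV.

**Lemma 7.** *Assume (7), and let $S_0\subset[n]\setminus V$ have at most $\tau/2$ elements. Every deterministic two-stage scheme with $m$ tests errs with probability at least $1/2$ on some instance with $|T|=1$, $|S|=\tau$, $S_0\subset S$ and $S\cup T\subset V\cup S_0$.*

*Proof:* Apply Lemma 6 to the first stage to obtain $W$, and put $u=\tau-|S_0|$. Let $(I_0,\dots,I_u)$ be a uniformly random tuple of distinct items of $W$, and let $U$ be its set of entries. Take $T=\{I_0\}$ and $S=S_0\cup\{I_1,\dots,I_u\}$. We make two changes to the experiment.

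- In the first stage, let $I_0$ act as a pretender. Call the resulting outcome $Z$, and give it to the scheme. It differs from the true outcome only if some test containing $I_0$ has no active member of $U$. This has probability $\mathbb E[1-e^{-b(I_0)}]\le\mathbb E\,\bar b=o(1)$.

- Let $A_1,A_2,\dots$ be the second-stage tests chosen from $Z$. Put $J=\lceil3\ln n/\lambda\rceil$ and $G_j=\min\{|A_j\cap U|,J\}$. Declare test $j$ positive whenever $G_j=J$. This alters an outcome with probability at most $mn^{-3}=o(1)$.

Let $Y$ be the second-stage outcome in the changed experiment, and let $\Gamma=(Z,(G_j)_j)$. We show that $\Gamma$ and $Y$ together reveal little about $I_0$.

The variable $\Gamma$ takes at most $(J+1)^m$ values, and the tuple is exchangeable given $\Gamma$. Therefore

$$H(I_0\mid\Gamma)\ge\frac{H(I_0,\dots,I_u)-H(\Gamma)}{u+1}\ge\ln\frac{|W|}2-\frac{2m\ln(J+1)}\tau.\tag{8}$$

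Since $p\ln(J+1)=O(\ln\ln n)$, the last term is $O(c_0\ln n)$.

Let $Q_\Gamma$ be the product law in which test $j$ is negative with probability $(1-p)^{G_j+|A_j\cap S_0|}$ if $G_j<J$, and is positive otherwise. Given $\Gamma$ and $I_0$, the law of $Y$ is obtained from $Q_\Gamma$ by making the tests that contain $I_0$ positive. Its divergence from $Q_\Gamma$ is at most
$$\sum_{j:\ I_0\in A_j,\ G_j<J}\phi(G_j).$$
When $G_j<J$, exchangeability gives $\mathbb P[I_0\in A_j\mid\Gamma]=G_j/(u+1)$. By (5),

$$I(I_0;Y\mid\Gamma)\le\frac m{\lambda(u+1)}\le\frac{2m}k=o(\ln n).\tag{9}$$

For small $c_0$, (8) and (9) give $H(I_0\mid\Gamma,Y)\ge0.9\ln|W|$. The output is a function of $(\Gamma,Y)$, so by Fano's inequality it is wrong with probability at least $0.9-o(1)$. Undoing the two changes costs $o(1)$, and averaging yields the required instance. ∎

*Proof of Thm. 5:* Fix any $S$ of size $\tau$, and choose $T$ uniformly among the $t$-sets outside it. A deterministic scheme has at most $2^m$ outputs, so any scheme succeeds with probability at most $2^m/\binom{n-\tau}t$. This gives the terms $t\ln n$.

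If $k<8\ln\ln n$, all the other terms are $O(\ln n)$. So assume $k\ge8\ln\ln n$, which implies $\tau\to\infty$. The bound on $D_2$ is then Lemma 7 with $V=[n]$ and $S_0=\emptyset$.

For the other two bounds, fix a set $U$ of size $\tau+1$. Let a uniformly random $I\in U$ be defective, and let the rest of $U$ be pretenders. Consider a deterministic $r$-stage scheme with $m$ tests that outputs $\{I\}$ with probability at least $2/3$.

Let $b_s$ be the function $b$ for the tests of stage $s$; it depends on the earlier outcomes. Let $P_i$ be the law of the outcomes given $I=i$, and let $Q$ be their law when all of $U$ are pretenders. Tests that avoid $i$ behave identically under both laws. Hence every outcome sequence $y$ of the first $s$ stages satisfies

$$P_i(y)\le Q(y)\,e^{b_1(i)+\dots+b_s(i)}.\tag{10}$$

By (6), we always have $\bar b_s\le B:=\max\{1,m/k\}$. Let $B_1\in[1,B]$ be an upper bound for $\bar b_1$, and let $B_s=B$ for $s\ge2$. Define
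$$X_0=0,\qquad X_s=X_{s-1}+10rB_se^{X_{s-1}}.$$

Call stage $s$ *large* if $b_s(I)>X_s-X_{s-1}$. Apply (10) to the first $s-1$ stages, and then Markov's inequality over $i\in U$. This shows that $s$ is the first large stage with probability at most
$$e^{X_{s-1}}\frac{B_s}{X_s-X_{s-1}}=\frac1{10r}.$$
Again by (10), the probability that no stage is large and the output is correct is at most $e^{X_r}/(\tau+1)$. Thus $e^{X_r}\ge\tau/2$.

Put $a=20rB$ and $X_s'=X_s+2\ln a$, so that $X'_r\ge\ln\tau$. From $X_s\le ae^{X_{s-1}}$ we get $\ln X'_s\le X'_{s-1}$. It follows that

$$X_s'\ge\ln_{r-s+1}\tau\qquad(1\le s\le r).\tag{11}$$

For a randomized scheme, take any $U$, fix the best value of the coins, and let $B_1=B$. Then $X_1'=O(B)$. Since $\tau\to\infty$, (11) gives $m=\Omega(k\ln_r\tau)$.

For a deterministic scheme with $r\ge3$, we may assume $m\le c_0k\ln n/\ln\ln n$, since otherwise the claim holds. We may now choose $U$ after seeing the first-stage tests. Lemma 6 provides a choice for which $B_1=1$ is allowed. Then $X_1=10r$ and $X_2'=O(B)$, so (11) gives $m=\Omega(k\ln_{r-1}\tau)$. ∎

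## IV. Converse via freezing the outcomes

In Theorem 1, the term $k\ln n/L$ is the cost of forcing an unpredictable outcome. We now show that three stages cannot avoid this cost, and we limit what further stages can save.

**Theorem 8.** *Assume (1). Let $\Lambda_3=L$, and let $\Lambda_r=L^2(\ln\ln n)^{r-4}$ for $r\ge4$. For every fixed $r\ge3$,*
$$D_r=\Omega(k\ln n/\Lambda_r).$$

We will prescribe the outcomes of the first $r-2$ stages, and place at most half of the pretenders so that these outcomes occur with probability $1-o(1)$.

Fix a deterministic scheme with $m\ge\ln n$ tests. Put $\gamma=\beta/(10r)$ and $\Delta=m/(\gamma\ln n)\ge1$. Given prescribed outcomes for some initial stages, let $V$ be the set of survivors. We keep track of the positive tests in two ways.

- A *$(d,N)$-system* is a list of $d\ge1$ subsets of $V$, each of size at least $N$, such that every positive test contains one of them.

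- An *$(M,N)$-cover* is a measure $\mu$ on $V$ of total mass $M$, with $\mu(i)\le M/N$ for all items $i$ and $\mu(A)\ge1$ for all positive tests $A$. Its existence implies $|V|\ge N$.

**Lemma 9.** *Given a $(d,N)$-system, the outcomes of the next stage can be prescribed so that afterwards there is a $\big(2(d+\Delta),\,Nn^{-\gamma}/d\big)$-cover.*

*Proof:* Let $\Phi(V)=\sum_C1/|C\cap V|$, where $C$ runs over the system and $1/0=\infty$. Suppose that removing the items of some undecided test from $V$ multiplies $\Phi$ by at most $1+1/\Delta$. Then declare that test negative and remove its items. When no such test is left, declare the remaining tests positive.

At the end, $\Phi\le(d/N)e^{m/\Delta}=dn^\gamma/N$. So every set $C\cap V$ has at least $Nn^{-\gamma}/d$ items. Let $\nu_C$ be the uniform probability measure on $C\cap V$. Let $\alpha_C=1/(\Phi\,|C\cap V|)$, so that $\sum_C\alpha_C=1$. Take
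$$\mu=2\sum_C(1+\Delta\alpha_C)\,\nu_C.$$
This measure has the required mass and pointwise bound.

If $\nu_C(A)\ge1/2$ for some $C$, then $\mu(A)\ge1$. This includes all positive tests of the earlier stages. Any other positive test $A$ belongs to the new stage and was not removed, so
$$\frac1\Delta<\sum_C\alpha_C\frac{\nu_C(A)}{1-\nu_C(A)}\le2\sum_C\alpha_C\nu_C(A).$$
Again $\mu(A)\ge1$. ∎

**Lemma 10.** *Suppose $\ln m\le L\le\sqrt{\ln n}$. If there is an $(M,N)$-cover with $1\le M\le n^\gamma/2$, then there is a $(d,Nn^{-2\gamma})$-system with $d=O(M\ln\ln n+\Delta L)$.*

*Proof:* Let $s=\lfloor\gamma\ln n/\ln(m+1)\rfloor$, which is positive and $\Omega(\ln n/L)$. A *cell* is the intersection of $V$ with at most $s$ positive tests. There are at most $(m+1)^s\le n^\gamma$ cells. Call an item *rare* if it lies in a cell with fewer than $Nn^{-2\gamma}$ items. The rare items have total mass at most $Mn^{-\gamma}\le1/2$. So the non-rare items of each positive test have mass at least $1/2$.

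Draw $\lceil2M\ln\ln n\rceil$ items independently from $\mu/M$, and keep the non-rare ones. Each positive test is missed with probability at most $1/\ln n$. Fix a draw that misses at most $m/\ln n$ positive tests, and add one non-rare item from each missed test.

Assign every positive test to a chosen item that it contains. Split the tests assigned to each item into as few groups of size at most $s$ as possible. The cell of each group contains a non-rare item, so it has at least $Nn^{-2\gamma}$ items. These cells, together with $V$, form the system. Their number is
$$O(M\ln\ln n+m/\ln n+m/s)=O(M\ln\ln n+\Delta L).\qquad∎$$

*Proof of Thm. 8:* Let $m=\lfloor ck\ln n/\Lambda_r\rfloor$ for a small constant $c>0$. If $m<\ln n$, the claim follows from $D_r=\Omega(\ln n)$. If $r\ge4$ and $L>\sqrt{\ln n}$, it follows from $D_r=\Omega(k)$. Both bounds are contained in Theorem 5.

In the remaining cases we show that every deterministic $r$-stage scheme with $m$ tests fails. Note that $m\le e^L$. Since $\Lambda_r\ge\ln\ln n$, the first two conditions of (7) hold for small $c$.

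Start from the $(1,n)$-system consisting of $[n]$. Apply Lemma 9 to each of the first $r-2$ stages, with Lemma 10 between consecutive applications. The successive covers have masses
$$O(\Delta),\quad O(\Delta L),\quad O(\Delta L\ln\ln n),\quad O\big(\Delta L(\ln\ln n)^2\big),\ \dots$$
Lemma 10 is used only when $r\ge4$. In that case all masses and all values of $d$ are $n^{o(1)}$, so its hypotheses hold. We end with an $(M,N)$-cover $\mu$ such that
$$M=O(\Delta\Lambda_r/L)=O(ck/L),\qquad N\ge n^{1-4\gamma r}=n^{1-2\beta/5}.$$
Choose $c$ so small that $2LM/p\le\tau/4$.

Put each $i\in V$ in $S_0$ independently with probability $2L\mu(i)/p$, which is at most $\tau/N\le1$. Then $\mathbb E|S_0|\le\tau/4$, and
$$\mathbb E\sum_{A\text{ positive}}(1-p)^{|A\cap S_0|}\le\sum_{A\text{ positive}}e^{-2L\mu(A)}\le me^{-2L}\le e^{-L}.$$
By Markov's inequality, we can fix $S_0$ with $|S_0|\le\tau/2$ for which the sum is at most $3e^{-L}=o(1)$.

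Consider any instance with $S_0\subset S$ and $S\cup T\subset V$. The tests prescribed as negative avoid $V$, so they are negative. With probability $1-o(1)$, every test prescribed as positive contains an active member of $S_0$. The scheme then continues with one fixed deterministic two-stage scheme, in which the pretenders' activity is independent of the past.

Since $|V\setminus S_0|\ge n^{1-\beta/2}$, Lemma 7 applies to that two-stage scheme, with $V\setminus S_0$ in place of $V$. It gives an instance of the above form on which the whole scheme errs with probability at least $1/2-o(1)>1/3$. ∎

We can now collect the results. The formula for $D_2$ in (2) follows from Theorems 1 and 5. So does (3), because $k\ge n^\beta$ implies $L=\Theta(\ln n)$ and $\ln_j\tau=\Theta(\ln_j n)$.

For $D_3$, Theorems 1, 5 and 8 leave only the lower bound $k\ln\ln n$ to be checked. If $\ln\tau\ge\sqrt{\ln n}$, it follows from Theorem 5. Otherwise $L=O(\sqrt{\ln n})$, and it follows from Theorem 8.

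For $r\ge4$ and $k=n^{o(1)}$, our upper and lower bounds can differ by a factor $O(L(\ln\ln n)^{r-4})$. We have not determined the exact order in that case.
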